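\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\poly}{poly}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Succinct and precise explanations for correlated features,\\ up to a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate explains a prediction $f(x)$ by naming a few features of $x$ that nearly determine it. Blanc, Lange, and Tan showed how to find succinct and precise certificates for a blackbox model when the features are independent uniform bits. They identified this assumption as the main limitation of their result.

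We obtain polynomial guarantees for correlated features. Our algorithm works for bounded-degree graphical models with a log-Sobolev inequality, including models with hard constraints, and for dense Ising models at high temperature. We then show that the problem has a phase transition. For the hard-core model on graphs of degree $\Delta$, certificates can be found in polynomial time below the uniqueness threshold $\lambda_c(\Delta)$. Above it, there are models with certificates of polylogarithmic size for which even a certificate of size $d^{\Omega(1)}$ takes superpolynomially many queries to find, where $d$ is the number of features. This lower bound is unconditional, and it holds even if sampling is free.
\end{abstract}

\section{Introduction}

One way to explain a prediction is to point to a few features and claim that instances sharing them almost always receive the same label. Such a claim refers to a population of instances~\cite{RSG18,WKV21}. In most populations the features are correlated, and some combinations of them never occur. We study the following notion of explanation.

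\begin{definition}[Certificates under a distribution]
Let $\Sigma$ be finite, let $\D$ be a distribution on $\Sigma^d$, and let $f:\Sigma^d\to\{0,1\}$. For $x$ in the support of $\D$, a set $C\subseteq[d]$ is an {\sl $\eps$-error certificate for $x$} if
\[ \Pr_{y\sim\D}[f(y)\ne f(x)\mid y_C=x_C]\le\eps. \]
The {\sl average certificate complexity} $\Cert_\D(f)$ is the expected size of a smallest $0$-error certificate for $x\sim\D$.
\end{definition}

For uniform $\D$ on the Boolean cube, Blanc, Lange, and Tan~\cite{BLT21} gave a polynomial-time algorithm that finds an $\eps$-error certificate of size $\poly(\Cert_\D(f),1/\eps,1/\delta)$ for all but a $\delta$ fraction of instances. They suggested that their distributional assumption should not be necessary. We show that independence can indeed be dropped, but that there is a sharp limit to how much dependence can be tolerated.

\paragraph{Our main results.} Our algorithm queries $f$ and draws samples from $\D$ conditioned on partial assignments. This is the access that one uses just to estimate the error of a proposed certificate. The terms in the next statement are defined in Section~\ref{sec:prelim}.

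\begin{theorem}\label{thm:main}
Let $\D$ be any of the following, where $\Delta,A,\zeta,\kappa>0$ and $\sigma\in(0,\frac12)$ are constants:
\begin{enumerate}
\item[(a)] a Markov random field of degree $\Delta$ with log-Sobolev constant $A$;
\item[(b)] an Ising model with interaction matrix $0\preceq J\preceq(1-\zeta)I$, with any graph and any external field;
\item[(c)] the result of flipping each bit of $z\sim\nu$ independently with probability $\sigma$, where $\nu$ is any distribution on $\{\pm1\}^d$ all of whose tilts have covariance $\preceq\kappa I$.
\end{enumerate}
There is an algorithm that, given $x$, $k\ge1$, and $\eps,\delta\in(0,\frac12)$, runs in time $\poly(d,k,1/\eps,1/\delta)$ and returns a set of $\poly(k,1/\eps,1/\delta)$ features. If $\Cert_\D(f)\le k$, this set is an $\eps$-error certificate with probability at least $1-\delta$ over $x\sim\D$ and the algorithm's randomness.

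If $f$ only satisfies $\Pr_\D[f\ne g]\le\eta$ for some $g$ with $\Cert_\D(g)\le k$, the same holds with probability $1-\delta-O(\eta/\eps)$.
\end{theorem}

To see how far such a theorem can go, consider the {\sl hard-core model} with fugacity $\lambda$, the basic model of mutually exclusive features. The features are the vertices of a graph, and $x\in\{0,1\}^d$ is an independent set drawn with probability proportional to $\lambda^{|x|}$. For maximum degree $\Delta\ge3$, its {\sl uniqueness threshold} is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

\begin{theorem}\label{thm:lower}
Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)$. There is a $c>0$ such that, for infinitely many $d$, there are a hard-core model $\D$ with fugacity $\lambda$ on a $d$-vertex graph of maximum degree $\Delta$, and a random function $f$, with the following properties.
\begin{enumerate}
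\item Always $\Cert_\D(f)\le(\log d)^{O(1)}$.
\item Any algorithm that makes at most $\exp(\ln^3d)$ queries to $f$ returns a $\frac13$-error certificate of size at most $d^c$ for $x\sim\D$ with probability $o(1)$. The algorithm may know $\D$ and use unlimited computation.
\end{enumerate}
\end{theorem}

Below the threshold, the hard-core model belongs to family (a), and conditional samples can be generated to any inverse-polynomial accuracy in polynomial time~\cite{CLV21}. The two theorems therefore meet.

\begin{corollary}[A phase transition for explanations]
Fix $\Delta\ge3$ and a rational $\lambda>0$ other than $\lambda_c(\Delta)$. A polynomial-time algorithm with the guarantees of Theorem~\ref{thm:main} exists for hard-core models of fugacity $\lambda$ and maximum degree $\Delta$ if and only if $\lambda<\lambda_c(\Delta)$.
\end{corollary}

\subsection{Prior work}

\paragraph{Certificate finding.} The search procedures of~\cite{RSG18,WKV21} accommodate correlated features, but do not bound the size of a precise explanation in terms of the optimum. Worst-case guarantees for exact certificates are known for monotone models~\cite{BKLT22,GM22} and, for circuits, with an NP oracle~\cite{BKLST23}. The closest work to ours is~\cite{BLT21}. Theorem~\ref{thm:main}(a) contains their guarantee, and extends it to every product distribution over a finite alphabet.

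\paragraph{Influences under dependence.} Analyses of greedy decision tree algorithms~\cite{BLT20,BGLT20} rest on the OSSS inequality~\cite{OSSS05}, which says that a shallow tree over independent features has an influential feature. Versions of it are known for increasing functions under monotonic measures~\cite{DRT19}, and for random subsets of fixed size~\cite{BD22}. Koehler, Lifshitz, Minzer, and Mossel~\cite{KLMM24} extended the KKL and Talagrand inequalities to bounded-degree fields with soft constraints and a log-Sobolev inequality; see also~\cite{CCZ26}. For a balanced function of average certificate complexity $k$, those two inequalities give a feature of influence $2^{-O(k)}$. We need, and prove, a polynomial bound.

\begin{theorem}\label{thm:inf}
Let $\D$ be as in Theorem~\ref{thm:main} and let $k\ge1$. Every Boolean function $g$ with $\Cert_\D(g)\le k$ has a feature $i$ with $\Inf^\D_i(g)\ge(\Var_\D(g)/k)^{O(1)}$.
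\end{theorem}

Low-degree learning algorithms have also been carried over to graphical models~\cite{FYYZ26}. They construct a global polynomial, at a cost exponential in its degree.

\paragraph{Computational phase transitions.} The threshold $\lambda_c$ separates tractable from NP-hard approximate counting and sampling~\cite{Wei06,Sly10,SS14}. We use a gadget from that literature~\cite{CGG16}. The obstacle in Theorem~\ref{thm:lower} is different, since an algorithm with unlimited computation can sample perfectly.

\subsection{Our approach and techniques}

The proof of the OSSS inequality splices two instances together along a path of the tree. With correlated features, a spliced instance can be exponentially unlikely in the length of the path, or impossible. We avoid this loss in three steps.

\begin{itemize}
\item[$\circ$] {\sl Finding influence locally.} We write $\D$ as a mixture of product distributions that retain a constant fraction of the variance. Splicing is valid within each component, so a typical component has an influential feature or small block of features. This feature may differ from one component to the next.

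\item[$\circ$] {\sl From local to global influence.} We choose the mixture so that rare events remain rare within components. A feature that matters with probability $1/\poly(k)$ in a typical component must then matter with probability $1/\poly(k)$ under $\D$.

\item[$\circ$] {\sl Explaining by implicit learning.} As in~\cite{BLT21}, we follow the path of $x$ in a greedy decision tree that is never built in full. Our tree splits on conditional influence, after smoothing $f$ with the Gibbs sampler. The mixture appears only in the analysis.
\end{itemize}

For the lower bound, we show that above $\lambda_c$ the hard-core model can simulate a random Reed--Muller codeword. We place the certificates on a hidden surface, and use the error correction of the code to make queries uninformative about where that surface is.

\subsection{Discussion: explanations that respect the data}

Neither our benchmark nor our algorithm depends on the values of $f$ outside the support of $\D$. In fact, when $x\sim\D$, each query that the algorithm makes is itself distributed according to $\D$. The model is never asked about impossible instances.

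All the certificates returned are paths of one tree, so Theorem~\ref{thm:main} also says that a model with short local explanations is close to a shallow decision tree. For product distributions this follows from Smyth's theorem~\cite{Smy02}. For general distributions it is false. Suppose that $x\in\{-1,0,1\}^d$ has exactly one nonzero feature, with uniform position and sign, and that $f$ reports this sign. Then $\Cert_\D(f)=1$, but a tree of error $\frac14$ needs depth $\Omega(d)$.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Restrictions and influences.} A {\sl restriction} $\pi$ is a partial assignment of positive probability, and $\D_\pi$ is $\D$ conditioned on $\pi$. We write $x_{-B}$ for the features outside $B$. For a distribution $\mu$ on $\Sigma^d$ and a real function $h$, define
\[ \Inf^\mu_B(h)=\E_{x\sim\mu}\big[\Var(h\mid x_{-B})\big],\qquad v_i(x)=\Var_{y\sim\mu}\big(h(y)\mid y_{-i}=x_{-i}\big). \]
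Thus $\Inf_i^\mu(h)=\E v_i$. If $x'$ is obtained from $x$ by resampling $B$ given the other features, then $\E(h(x)-h(x'))^2=2\Inf_B^\mu(h)$. Passing from $\D$ to $\D_\pi$ leaves $v_i$ unchanged if $i$ is free, and makes it zero if $i$ is fixed.

\paragraph{Distributions.} A {\sl Markov random field of degree $\Delta$} is a distribution proportional to a product of nonnegative functions, each depending on a clique of a graph of maximum degree $\Delta$. We say that it has {\sl log-Sobolev constant $A$} if every $\mu=\D_\pi$ and every real function $\psi$ satisfy
\begin{equation}\label{eq:lsi}
\Ent_\mu(\psi^2):=\E_\mu\Big[\psi^2\ln\frac{\psi^2}{\E_\mu\psi^2}\Big]\le A\sum_i\Inf_i^\mu(\psi).
\end{equation}
This implies the Poincar\'e inequality $\Var_\mu(\psi)\le A\sum_i\Inf^\mu_i(\psi)$~\cite{DS96}. By~\cite{CLV21}, a constant $A$ independent of $d$ exists on bounded-degree graphs for the hard-core model with $\lambda<\lambda_c(\Delta)$, for Ising models in the interior of the uniqueness region, and for random matchings.

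An {\sl Ising model} is a distribution on $\{\pm1\}^d$ proportional to $\exp(\frac12x^\top Jx+\langle b,x\rangle)$. A {\sl tilt} of $\nu$ is a distribution proportional to $\nu(x)e^{\langle u,x\rangle}$ for some $u\in\mathbb R^d$. The covariance condition in (c) holds, for example, for the uniform distribution on the bases of any matroid~\cite{AOV18}.

\section{Certificates, decision trees, and influential features}

\subsection{Product distributions}

Our first lemma combines a randomized version of the classical construction of trees from certificates~\cite{BI87,Tar89} with the hybrid argument of~\cite{OSSS05}. The function $h$ will later be a smoothed version of the blackbox.

\begin{lemma}\label{lem:product}
Suppose that the blocks $B$ of a partition of $[d]$ are independent under $\mu$. Let $g$ be Boolean with $\Cert_\mu(g)\le k$, and let $h$ take values in $[0,1]$. For every integer $m\ge1$,
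\[ \Var_\mu(g)\le\frac k{2m}+\E_\mu(g-h)^2+3(mk)^{3/4}\Big(\sum_B\Inf^\mu_B(h)^2\Big)^{1/4}. \]
\end{lemma}

\begin{proof}
Let $C(x)$ be a smallest $0$-error certificate of $g$ for $x$. Consider a randomized tree that reads blocks of $x\sim\mu$ in $m$ rounds. In each round it draws $y$ from $\mu$ conditioned on the values read so far, and reads all unread blocks of $x$ that meet $C(y)$. Each $y$ has marginal distribution $\mu$. So if $\delta_B$ is the probability of reading $B$, then $\sum_B\delta_B\le mk$.

If $g(x)\ne g(y)$ in some round, then an unread block meets both $C(x)$ and $C(y)$. Otherwise, take the point that equals $x$ on the blocks meeting $C(x)$ and equals $y$ elsewhere. It lies in the support and satisfies both certificates, which is impossible. Hence $g(x)\ne g(y)$ in at most $|C(x)|$ rounds.

Given the history before a round, $x$ and $y$ are independent and identically distributed. Their labels therefore differ with probability twice the conditional variance of $g$. The expected conditional variance does not increase from round to round, so at the end it is at most $k/(2m)$.

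Fix the randomness of the tree, and let $T(x)\in[0,1]$ be the mean of $g$ on the leaf of $x$. Then
\[ \Var T=\Cov(T,h)+\Cov(T,g-h)\le\Cov(T,h)+\tfrac12\Var T+\tfrac12\E(g-h)^2. \]
Averaging over the tree and using the law of total variance gives
\begin{equation}\label{eq:tree}
\Var(g)\le\frac k{2m}+\E(g-h)^2+2\E_T\Cov(T,h).
\end{equation}

To bound the covariance, draw $x,x'\sim\mu$ independently, and let $B_1,\dots,B_\ell$ be the blocks that $T$ reads on $x$. Let $u_t$ equal $x$ on $B_{t+1},\dots,B_\ell$ and equal $x'$ elsewhere. Then $u_0\sim\mu$, $T(u_0)=T(x)$, and $u_\ell=x'$, so
\[ \Cov(T,h)=\E\big[T(x)(h(u_0)-h(u_\ell))\big]\le\E\sum_{t=1}^\ell|h(u_{t-1})-h(u_t)|. \]
Condition on the first $t-1$ answers, which determine whether $t\le\ell$ and, if so, the block $B_t$. Then $u_{t-1}\sim\mu$, and $u_t$ is $u_{t-1}$ with $B_t$ independently resampled. It follows that $\E_T\Cov(T,h)\le\sum_B\delta_B\sqrt{2\Inf_B^\mu(h)}$. By H\"older's inequality and $\delta_B\le1$, this is at most $\sqrt2\,(mk)^{3/4}(\sum_B\Inf^\mu_B(h)^2)^{1/4}$. Substitute into~\eqref{eq:tree}.
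\end{proof}

\subsection{From local to global influence}

The next definition describes the mixtures through which Lemma~\ref{lem:product} can be transferred.

\begin{definition}[Tame distributions]\label{def:tame}
Let $\alpha\in(0,1]$, $L\ge1$, and $x\sim\mu$. An {\sl $(\alpha,L)$-decomposition} of $\mu$ consists of a random variable $z$ and random weights $\rho_1,\dots,\rho_d\ge0$, all coupled with $x$, and a partition of $[d]$ into blocks determined by $z$. Writing $\mu_z$ for the law of $x$ given $z$, we require:
\begin{itemize}
\item[$\circ$] {\sl Independence:} the blocks are independent under $\mu_z$.
\item[$\circ$] {\sl Expansion:} every $\psi:\Sigma^d\to[0,1]$ satisfies $\E\big[\E[\psi\mid z]^2\big]\le(\E\psi)^{1+\alpha}$.
\item[$\circ$] {\sl Locality:} $\E[\rho_i^4\mid x]\le L$ for all $i$, and every $h:\Sigma^d\to[0,1]$ and every block $B$ satisfy
\[ \Inf_B^{\mu_z}(h)^2\le\sum_{i\in B}\E[\rho_iv_i(x)\mid z]^2, \]
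where $v_i$ is defined with respect to $h$ and $\mu$.
\end{itemize}
A distribution $\D$ is {\sl $(\alpha,L)$-tame} if every $\D_\pi$ has an $(\alpha,L)$-decomposition.
\end{definition}

\begin{lemma}[Small influences $\Rightarrow$ small variance]\label{lem:global}
Suppose that $\mu$ has an $(\alpha,L)$-decomposition. Let $g$ be Boolean with $\Cert_\mu(g)\le k$, and let $h$ take values in $[0,1]$. For every integer $m\ge1$,
\[ \alpha\Var_\mu(g)\le\frac k{2m}+\E_\mu(g-h)^2+3(mk)^{3/4}\Big(\sqrt L\sum_i\Inf_i^\mu(h)^{1+\alpha/2}\Big)^{1/4}. \]
\end{lemma}

\begin{proof}
Let $p=\E g$. Expansion and the inequality $p^\alpha\le1-\alpha(1-p)$ give
\[ \E_z\Var_{\mu_z}(g)\ge p-p^{1+\alpha}\ge\alpha\Var_\mu(g). \]
A $0$-error certificate under $\mu$ remains one under $\mu_z$, so $\E_z\Cert_{\mu_z}(g)\le k$.

By H\"older's inequality, $\E[\rho_iv_i\mid z]\le\E[\rho_i^4v_i\mid z]^{1/4}\,\E[v_i\mid z]^{3/4}$. Square this and apply Cauchy--Schwarz over $z$:
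\[ \E\big[\E[\rho_iv_i\mid z]^2\big]\le\E[\rho_i^4v_i]^{1/2}\,\E\big[\E[v_i\mid z]^3\big]^{1/2}\le\sqrt L\,\Inf_i^\mu(h)^{1+\alpha/2}. \]
The last step uses $0\le v_i\le1$ and expansion with $\psi=v_i$. Locality now gives
\[ \E_z\sum_B\Inf_B^{\mu_z}(h)^2\le\sqrt L\sum_i\Inf_i^\mu(h)^{1+\alpha/2}. \]
Apply Lemma~\ref{lem:product} to each $\mu_z$ and average, using $\E[X^{3/4}Y^{1/4}]\le(\E X)^{3/4}(\E Y)^{1/4}$ for the last term.
\end{proof}

\section{Three families of tame distributions}\label{sec:families}

\subsection{Markov random fields}

We erase a small constant fraction of the features. As in~\cite{CLV21}, the erased set breaks into small independent pieces. Expansion follows by adapting the usual derivation of small-set expansion from a log-Sobolev inequality to this erasure process.

\begin{lemma}\label{lem:mrf}
A Markov random field of degree $\Delta\ge1$ with log-Sobolev constant $A\ge1$ is $(1-e^{-1/(6\Delta A)},\,6A^4)$-tame.
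\end{lemma}

\begin{proof}
Let $\mu=\D_\pi$, which is again such a field. Give each feature an independent exponential clock of rate one, independent of $x\sim\mu$. Let $R_t$ be the set of features whose clocks have rung by time $t$. Put $t_0=1/(6\Delta)$ and $z=(R_{t_0},x_{-R_{t_0}})$. The blocks are the connected components induced by $R_{t_0}$, together with the remaining features as singletons. A clique meets at most one component, which gives independence.

{\sl Locality.} Let $B(i)$ be the block of $i$. At most $(e\Delta)^{j-1}$ connected sets of size $j$ contain $i$, and each feature is erased with probability at most $t_0$. Thus $\Pr[|B(i)|\ge j]\le2^{-(j-1)}$ and $\E|B(i)|^2\le6$.

Blocks outside $R_{t_0}$ have no influence under $\mu_z$. For a component $B$, apply the Poincar\'e inequality to $\mu$ conditioned on $x_{-B}$, and then Cauchy--Schwarz:
\[ \Inf_B^{\mu_z}(h)^2\le\Big(A\sum_{i\in B}\E[v_i\mid z]\Big)^2\le A^2|B|\sum_{i\in B}\E[v_i\mid z]^2. \]
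So we may take $\rho_i=A\sqrt{|B(i)|}$.

{\sl Expansion.} Let $\psi$ take values in $[0,1]$ and have mean $p>0$. Define
\[ \psi_R=\E[\psi\mid x_{-R}],\qquad H(R)=\E\psi_R^2,\qquad U(t)=\E H(R_t). \]
For $i\notin R$, we have
\[ H(R)-H(R\cup\{i\})=\E\Var(\psi_R\mid x_{-(R\cup\{i\})})\ge\Inf_i^\mu(\psi_R), \]
because further conditioning cannot increase expected variance. For $i\in R$, we have $\Inf_i^\mu(\psi_R)=0$. Hence~\eqref{eq:lsi} gives
\[ U'(t)=-\E\sum_{i\notin R_t}\big(H(R_t)-H(R_t\cup\{i\})\big)\le-\frac1A\E\Ent_\mu(\psi_{R_t}^2). \]
Under the probability measure with density $\psi_R^2/H(R)$, the function $1/\psi_R$ has mean $p/H(R)$. Jensen's inequality therefore yields $\Ent_\mu(\psi_R^2)\ge H(R)\ln(H(R)/p^2)$. The right side is convex in $H(R)$, so
\[ U'\le-\frac1A\,U\ln(U/p^2). \]
Since $U(0)\le p$, integration gives $\ln(U(t)/p^2)\le e^{-t/A}\ln(1/p)$. At time $t_0$ this reads $U(t_0)\le p^{1+\alpha}$ with $\alpha=1-e^{-t_0/A}$.
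\end{proof}

\subsection{Dense models}

When every pair of features interacts, erasures do not create independence. We use Gaussian observations instead, following stochastic localization~\cite{EKZ22,CE22}. The use of a level-one inequality along the localization path is in the spirit of~\cite{EG22}.

\begin{lemma}\label{lem:gauss}
Let $x$ be a random point of $\{\pm1\}^d$, let $\|M\|_{\mathrm{op}}\le1$, and let $y_t=tMx+\mathsf B_t$ for an independent standard Brownian motion $\mathsf B$. Suppose that for $t\le t_0$, all tilts of the law $\nu_t$ of $x$ given $y_t$ have covariance $\preceq\kappa I$. Then every $[0,1]$-valued $\psi$ with mean $p$ satisfies
\[ \E\big[\E[\psi(x)\mid y_{t_0}]^2\big]\le p^{1+e^{-2\kappa t_0}}. \]
\end{lemma}

\begin{proof}
Assume $p>0$, and put $X_t=\E[\psi\mid y_t]$ and $U(t)=\E X_t^2$. The filtering equation states that $dX_t=\langle M\Cov_{\nu_t}(\psi,x),d\mathsf W_t\rangle$ for a Brownian motion $\mathsf W$. Thus $U'\le\E\|\Cov_{\nu_t}(\psi,x)\|^2$.

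The Hessian of the log moment generating function of $\nu_t$ is the covariance of a tilt. So $\nu_t$ is subgaussian with variance proxy $\kappa$. The measure $\psi\nu_t/X_t$ has relative entropy at most $\ln(1/X_t)$ with respect to $\nu_t$. By the variational formula for relative entropy, the means of these two measures are at squared distance at most $2\kappa\ln(1/X_t)$. Equivalently,
\[ \|\Cov_{\nu_t}(\psi,x)\|^2\le2\kappa X_t^2\ln(1/X_t). \]
Jensen's inequality under the density $X_t^2/U$ now gives $U'\le2\kappa U\ln(p/U)$. Since $U(0)=p^2$, we obtain $\ln(p/U(t_0))\ge e^{-2\kappa t_0}\ln(1/p)$.
\end{proof}

\begin{lemma}\label{lem:dense}
The distributions in Theorem~\ref{thm:main}(b) are $(e^{-2/\zeta},O(1))$-tame. Those in (c) are $(\alpha,1)$-tame for some $\alpha=\alpha(\kappa,\sigma)>0$.
\end{lemma}

\begin{proof}
For binary features, $v_i=(\partial_ih)^2\Var(x_i\mid x_{-i})$, where $\partial_ih$ is half the difference of $h$ in direction $i$. In both cases the blocks will be singletons. For locality it then suffices to show that $\Var(x_i\mid z)\le\rho_i\Var(x_i\mid x_{-i})$ with suitable weights.

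{\sl Family (b).} On its free features, a restriction belongs to the same family, so we need only treat $\D$ itself. Every model in the family has covariance $\preceq\zeta^{-1}I$~\cite{EKZ22}. Apply Lemma~\ref{lem:gauss} with $M=J^{1/2}$ and $t_0=1$, and put $z=y_1$. The posterior $\nu_t$ is an Ising model with interaction matrix $(1-t)J$. This gives expansion with $\kappa=1/\zeta$, and independence at $t=1$.

A bit with field $a$ has variance $\cosh^{-2}(a)$, and the logarithm of this function is $2$-Lipschitz. Given $z$, the field on $x_i$ is $b_i+(Jx)_i+(J^{1/2}\mathsf B_1)_i$. Given $x_{-i}$, it is $b_i+(Jx)_i-J_{ii}x_i$. We may therefore take $\rho_i=\exp(2+2|(J^{1/2}\mathsf B_1)_i|)$. This weight is independent of $x$ and has fourth moment $O(1)$.

{\sl Family (c).} Let $z$ be the string before noise. Under a restriction of $x$, the law of $z$ is a tilt of $\nu$, and the free features are still independent noisy copies of its bits. For such a feature, $\Var(x_i\mid z)=4\sigma(1-\sigma)\le\Var(x_i\mid x_{-i})$, so $\rho_i=1$ suffices.

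Realize the free features as the signs of the corresponding coordinates of $y=t_0z+\mathsf B_{t_0}$, where $\Pr[\mathcal N(0,1)>\sqrt{t_0}]=\sigma$. The posteriors of $z$ are tilts of $\nu$, so Lemma~\ref{lem:gauss} applies to $z$ with $M=I$. If $\psi$ has mean $p$ and $\Psi(z)=\E[\psi(x)\mid z]$, then
\[ \E\Psi^2=\E\big[\psi(x)\E[\Psi\mid y]\big]\le p^{1/2}\,p^{(1+e^{-2\kappa t_0})/2}. \]
This is expansion with $\alpha=\frac12e^{-2\kappa t_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Resampling a feature outside a $0$-error certificate cannot change $g$, so $\sum_i\Inf_i^\D(g)\le k$. Assume $\Var_\D(g)>0$, and apply Lemma~\ref{lem:global} with $h=g$ and $m=\lceil k/(\alpha\Var_\D(g))\rceil$. This gives
\[ \tfrac12\alpha\Var_\D(g)\le3(mk)^{3/4}\Big(\sqrt L\,k\max_i\Inf_i^\D(g)^{\alpha/2}\Big)^{1/4}. \]
By Lemmas~\ref{lem:mrf} and~\ref{lem:dense}, $\alpha$ and $L$ are constants. Solving for the maximum proves the theorem.
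\end{proof}

\section{An efficient algorithm for correlated features}

\subsection{Greedy conditional influence trees}

A model that is merely close to having short certificates can have very large total influence. As in~\cite{BGLT20}, we address this with noise, but our noise must preserve $\D$. Let $P$ be the transition operator of the Gibbs sampler, which picks a uniform feature and resamples it from $\D$ given the others.

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $\Pr_\D[f\ne g]\le\eta$ and $\Cert_\D(g)\le k$. For $\tau\in(0,1)$, the function $h=P^{\lfloor\tau d\rfloor}f$ satisfies
\[ \E_\D(g-h)^2\le\eta+\tau k\qquad\text{and}\qquad\sum_i\Inf_i^\D(h)\le1/\tau. \]
\end{lemma}

\begin{proof}
Put $j=\lfloor\tau d\rfloor$. A stationary step of the sampler changes $g$ with probability at most $k/d$. Hence $\E(g-h)^2\le\E|g-h|\le jk/d+\eta$. The operator $P$ is an average of orthogonal projections on $L^2(\D)$, so its spectrum lies in $[0,1]$. Therefore
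\[ \sum_i\Inf_i^\D(h)=d\langle h,(I-P)h\rangle\le d\max_{0\le u\le1}u^{2j}(1-u)\le\frac d{2j+1}\le\frac1\tau.\qedhere \]
\end{proof}

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textsc{Explain}$(f,x,\tau,K)$:
\begin{enumerate}
\item If $K\ge d$, return $[d]$. Otherwise let $h=P^{\lfloor\tau d\rfloor}f$ and let $\pi$ be the empty restriction.
\item Repeat $K$ times:
\begin{enumerate}
\item Estimate $\Inf_i^{\D_\pi}(h)$ for all free features $i$, so that the largest error has expectation at most $1/K$.
\item Choose a free feature $i$ with the largest estimate, and extend $\pi$ by fixing it to $x_i$.
\end{enumerate}
\item Return the features fixed by $\pi$.
\end{enumerate}
\end{minipage}}
\caption{Following the path of $x$ in the greedy conditional influence tree.}
\label{fig:alg}
\end{figure}

The algorithm is given in Figure~\ref{fig:alg}. To implement Step 2(a), draw $y\sim\D_\pi$ and resample feature $i$ to obtain $y'$. Run two independent Gibbs chains of length $\lfloor\tau d\rfloor$ from each point. Let $a_1,a_2$ and $a_1',a_2'$ be the values of $f$ at their endpoints. Then $\frac12(a_1-a_1')(a_2-a_2')$ is bounded and has mean $\Inf_i^{\D_\pi}(h)$. By Hoeffding's inequality, $O(K^2\log(2d))$ repetitions per feature suffice. The total running time is $\poly(d,K)$.

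The estimates depend on $x$ only through $\pi$. We may thus regard them as drawn independently in advance at every node, which defines a single tree of depth $K$. Storing the nodes visited makes the explanations of different instances consistent with this tree.

\subsection{Proof of Theorem~\ref{thm:main}}

By Section~\ref{sec:families}, it suffices to prove the following.

\begin{theorem}\label{thm:tame}
Let $\D$ be $(\alpha,L)$-tame, $k\ge1$, and $\eps,\delta\in(0,\frac12)$. There are explicit values of $\tau$ and
\[ K=\Big(\frac{Lk}{\alpha\eps\delta}\Big)^{O(1/\alpha)} \]
with the following property. If $\Pr_\D[f\ne g]\le\eta$ and $\Cert_\D(g)\le k$, then \textsc{Explain} returns an $\eps$-error certificate of $f$ for $x\sim\D$ with probability at least $1-\delta-4\eta/(\alpha\eps)$.
\end{theorem}

\begin{proof}
Set
\[ \xi=\frac{\alpha\eps\delta}8,\quad\tau=\frac\xi k,\quad m=\Big\lceil\frac k\xi\Big\rceil,\quad\theta=\Big(\frac{\tau\xi^4}{81\sqrt L\,m^3k^3}\Big)^{2/\alpha},\quad K=\Big\lceil\frac3{\tau\theta\xi}\Big\rceil. \]
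We may assume $K<d$. Let $\pi_t$ be the restriction after $t$ iterations, let $\D_t=\D_{\pi_t}$, and let $i_t$ be the feature chosen next. Given $\pi_t$ and $i_t$, the instance $x$ has law $\D_t$.

Define $v_i$ with respect to $h$ and $\D$. The features $i_t$ are distinct, so Lemma~\ref{lem:smooth} gives
\[ \sum_{t<K}\E\Inf_{i_t}^{\D_t}(h)=\E\sum_{t<K}v_{i_t}(x)\le\sum_i\Inf_i^\D(h)\le\frac1\tau. \]
In expectation, each chosen influence is within $2/K$ of the largest. Hence some $t<K$ satisfies $\E\max_i\Inf_i^{\D_t}(h)\le3/(\tau K)$. By Markov's inequality, all influences under this $\D_t$ are at most $\theta$, except with probability $\xi$.

Apply Lemma~\ref{lem:global} to the restrictions whose influences are all at most $\theta$, and bound the variance by $1$ on the others. We have $\E\Cert_{\D_t}(g)\le k$ and $\E\sum_i\Inf_i^{\D_t}(h)\le1/\tau$. Averaging with H\"older's inequality gives
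\[ \alpha\E\Var_{\D_t}(g)\le\xi+\frac k{2m}+(\eta+\tau k)+3(mk)^{3/4}\Big(\frac{\sqrt L\,\theta^{\alpha/2}}\tau\Big)^{1/4}\le\eta+4\xi. \]
Further conditioning cannot increase expected variance, so the same bound holds for $\D_K$.

Finally, draw $y\sim\D_K$ independently of $x$ given $\pi_K$. Both $x$ and $y$ have marginal law $\D$, and so
\[ \Pr[f(x)\ne f(y)]\le2\eta+2\E\Var_{\D_K}(g)\le\eps\delta+4\eta/\alpha. \]
The left side is the expected error of the returned certificate. Markov's inequality completes the proof.
\end{proof}

\paragraph{Comparison with~\cite{BLT21}.} Label each leaf of our tree with the value of $f$ on one sample from that leaf. The last display bounds the expected error of this tree, so we also obtain an implicit learning algorithm in the sense of~\cite{BLT21}. Their analysis begins with a shallow tree for $f$ and shows that the greedy tree competes with it. Ours begins only with a different tree in each component of a mixture. The existence of one shallow tree under $\D$ is a consequence of the analysis.

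\section{A lower bound above the uniqueness threshold}

Let $s$ be a large integer. Put $D=s^2$ and $r=s^8$, and choose a prime $q\in[2Dr,4Dr]$. A {\sl word} is a function $w:\F_q^s\to\F_q$, and a {\sl codeword} is a polynomial of total degree at most $D$. Words have $N=q^s$ symbols, and the code has dimension $n=\binom{D+s}s$. Thus
\[ \ln N=\Theta(s\log s)\qquad\text{and}\qquad N\ge n\ge s^s\ge N^{1/11}. \]
A word is {\sl close} to a codeword if they differ in at most $N/100$ symbols, and {\sl far} if it is close to none. Distinct codewords differ in at least $N/2$ symbols, so a word is close to at most one.

\subsection{Hiding a certificate in a code}

We use the low-degree test of Rubinfeld and Sudan.

\begin{fact}[\cite{RS96}]\label{fact:rs}
Let $q>2D+1$ be prime. Suppose that, for uniform $a,b\in\F_q^s$, the function $t\mapsto w(a+tb)$ has degree greater than $D$ with probability $\gamma\le1/(2(D+2)^2)$. Then $w$ differs from some codeword in at most a $2\gamma$ fraction of its symbols.
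\end{fact}

Choose independent uniform polynomial maps $a,b:\F_q\to\F_q^s$ of degree less than $r$, and define the surface $\Phi(u,t)=a(u)+t\,b(u)$. Say that $w$ is {\sl valid on $\Phi$} if $w\circ\Phi=c\circ\Phi$ for some codeword $c$. Let $G$ assign an independent uniform bit to each function $\F_q^2\to\F_q$, and set
\[ F(w)=\begin{cases}G(w\circ\Phi)&\text{if $w$ is valid on $\Phi$,}\\ G(c\circ\Phi)&\text{if $w$ is not valid on $\Phi$ but is close to $c$,}\\0&\text{otherwise.}\end{cases} \]
At a codeword, the at most $q^2$ symbols on the surface determine $F$, whatever the other symbols are.

We compare $F$ with a function $F^*$ that involves no surface. It assigns an independent uniform bit to each codeword, gives the same bit to all words close to that codeword, and is $0$ on far words.

\begin{lemma}\label{lem:hide}
An algorithm making $Q\ge1$ queries distinguishes $F$ from $F^*$ with advantage at most $Q^2e^{-\Omega(s^4)}$.
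\end{lemma}

\begin{proof}
For fixed words and codewords, each of the following events has probability $e^{-\Omega(s^4)}$ over $\Phi$.
\begin{enumerate}
\item {\sl A far word is valid on $\Phi$.} The pairs $(a(u),b(u))$ at $r$ distinct values of $u$ are independent and uniform. Validity requires the word to have degree at most $D$ on all $r$ corresponding lines. By Fact~\ref{fact:rs}, this has probability at most $(1-1/(2(D+2)^2))^r$.

\item {\sl A word $w$ close to $c$ is valid on $\Phi$, but $w\circ\Phi\ne c\circ\Phi$.} The difference $w\circ\Phi-c\circ\Phi$ is then a nonzero polynomial of degree at most $Dr\le q/2$. It is nonzero on at least half of $\F_q^2$. So for some $t$, at least $q/2$ values of $u$ have $w(\Phi(u,t))\ne c(\Phi(u,t))$. For fixed $t$, the points $\Phi(u,t)$ are $r$-wise independent and uniform. Markov's inequality for the number of $r$-sets of such values, and a union bound over $t$, bound the probability by
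\[ q\cdot100^{-r}\binom qr\Big/\binom{\lceil q/2\rceil}r\le q\cdot25^{-r}. \]

\item {\sl Distinct codewords $c,c'$ satisfy $c\circ\Phi=c'\circ\Phi$.} They must agree at $r$ independent uniform points, which has probability at most $2^{-r}$.
\end{enumerate}

Fix the algorithm's randomness and a transcript that can occur under $F^*$. If its queries are close to $j$ distinct codewords in total, the transcript has probability $2^{-j}$ under $F^*$. There are at most $Q^2$ events of the above kinds involving these queries and codewords. If $\Phi$ avoids all of them, the transcript also has probability $2^{-j}$ over $G$. Every such transcript is therefore at least $1-Q^2e^{-\Omega(s^4)}$ times as likely under $F$ as under $F^*$. This bounds the total variation distance.
\end{proof}

\subsection{Simulating the code with the hard-core model}

Above $\lambda_c$, a hard-core model can store a bit in its phase. The following balanced form of Sly's gadget is due to Cai et al.~\cite[Definitions 6--7 and Lemmas 8--9]{CGG16}.

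\begin{fact}\label{fact:gadget}
Fix $\Delta\ge3$ and a rational $\lambda>\lambda_c(\Delta)$. There are constants $0<p_-<p_+<1$ such that the following holds for all integers $t\ge1$ and $\gamma\in(0,1)$. There is a graph of maximum degree $\Delta$ with $\poly(t/\gamma)$ vertices, containing disjoint sets $T^+,T^-$ of $t$ {\sl terminals} each, all of degree at most $\Delta-1$. Each independent set is assigned a {\sl phase} in $\{+,-\}$. Under the hard-core model:
\begin{itemize}
\item[$\circ$] Each phase has probability $(1\pm\gamma)/2$.
\item[$\circ$] Given the phase, the law of the terminals is pointwise within a factor $1\pm\gamma$ of a product law. In this product law, terminals of $T^+$ and $T^-$ are occupied with probabilities $p_+$ and $p_-$ in phase $+$, and with probabilities $p_-$ and $p_+$ in phase $-$.
\end{itemize}
\end{fact}

\begin{lemma}\label{lem:embed}
There is a hard-core model $\D$ of fugacity $\lambda$ and maximum degree $\Delta$ on $d$ vertices, with $N\le d\le\poly(N)$, and a map $x\mapsto w(x)$ from $\{0,1\}^d$ to words, such that for $x\sim\D$:
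\begin{enumerate}
\item Each symbol of $w(x)$ depends on at most $(\log d)^{O(1)}$ features.
\item The word $w(x)$ is a codeword with probability at least $1-1/d$.
\item The event that $w(x)$ is far, and each event that $w(x)$ is close to a specified codeword, has probability at most $6\cdot2^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\sl The circuit.} Take a circuit of AND and NOT gates with $n$ input bits and $W=\poly(N)$ wires. It treats its input as the coefficient vector of a codeword, and writes the symbols of that codeword in binary on distinct output wires. Give every output wire its own {\sl companion} wire, which computes the constant $1$.

For an assignment $b\in\{0,1\}^W$ to the wires, define an energy $\mathcal E(b)$ as a sum over gates. A gate $w=u\wedge v$ contributes $b_ub_v-2b_ub_w-2b_vb_w+3b_w$, and a gate $w=\neg u$ contributes $(b_u+b_w-1)^2$. Then $\mathcal E=0$ on the $2^n$ consistent assignments, and $\mathcal E\ge1$ on all others. Substituting $b_v=(1+\chi_0\chi_v)/2$ with $\chi\in\{\pm1\}^{W+1}$ gives
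\[ 4\mathcal E=\text{constant}-\sum_{u<v}J_{uv}\chi_u\chi_v, \]
where the $J_{uv}$ are integers and $\sum|J_{uv}|=O(W)$.

{\sl The graph.} Let
\[ \Gamma=\frac{(1-p_+p_-)^2}{(1-p_+^2)(1-p_-^2)}>1, \]
and choose an integer $\Lambda=O(W)$ with $\Gamma^{2\Lambda}\ge2^W$. Take one gadget for each $v\in\{0,\dots,W\}$, with $\gamma=1/(100(W+1))$, and call its phase $\chi_v$. For each $u<v$, add $\Lambda|J_{uv}|$ pairs of edges between previously unused terminals. If $J_{uv}<0$, a pair joins $T_u^+$ to $T_v^+$ and $T_u^-$ to $T_v^-$. If $J_{uv}>0$, it joins $T_u^+$ to $T_v^-$ and $T_u^-$ to $T_v^+$. In every gadget, reserve $\lceil\ln^2N\rceil$ further terminals of $T^+$ for reading. Polynomially many terminals suffice, and the maximum degree remains at most $\Delta$.

{\sl The map.} Read a phase as $+$ if more than a $(p_++p_-)/2$ fraction of its reading terminals are occupied. Read an output bit as $1$ if its wire and its companion are read as having equal phases. Interpret the output bits as symbols modulo $q$ to obtain $w(x)$. This gives the first item.

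{\sl The distribution.} Consider the ideal law in which the phases are independent and uniform, and the terminals have exactly the product laws of Fact~\ref{fact:gadget}. Condition it on no added edge having both ends occupied. The model $\D$ arises from independent gadgets by the same conditioning. By the choice of $\gamma$, every event concerning phases and terminals is at most twice as likely under $\D$ as under the conditioned ideal law. We analyze the latter.

Given the phases, a pair of added edges is respected with probability $(1-p_+p_-)^2$ if $\chi_u\chi_v$ has the sign of $J_{uv}$, and with probability smaller by a factor $\Gamma$ otherwise. The phases therefore have law proportional to $\Gamma^{-2\Lambda\mathcal E}$. Each consistent assignment $b$ has probability at most $2^{-n}$. The inconsistent ones have total probability at most $2^W\Gamma^{-2\Lambda}/2^n\le2^{-n}$.

Given a consistent assignment, every companion has phase $\chi_0$, so correct readings produce the codeword computed by the circuit. The conditioning does not affect the reading terminals given the phases, and different symbols use different gadgets. By Hoeffding's inequality, the symbols are therefore misread independently, each with probability at most some $\beta=N^{-\omega(1)}$. Some symbol is misread with probability at most $N\beta$. More than $N/100$ are misread with probability at most $2^N\beta^{N/100}\le2^{-n}$. Adding these bounds and restoring the factor of two proves the second and third items.
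\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\D$ and $w$ from Lemma~\ref{lem:embed}, and let $f(x)=F(w(x))$. When $w(x)$ is a codeword, the features that determine its symbols on the surface form a $0$-error certificate. Otherwise we may use all $d$ features. Hence
\[ \Cert_\D(f)\le q^2(\log d)^{O(1)}+1=(\log d)^{O(1)}. \]

Under any restriction of a hard-core model, each possible value of a feature has probability at least $b_0=\min(1,\lambda)/(1+\lambda)^{\Delta+1}$. Indeed, a free vertex is unoccupied with probability at least $1/(1+\lambda)$, and is occupied with probability $\lambda/(1+\lambda)$ once its neighbors are all unoccupied. Since $n=d^{\Omega(1)}$, we can choose $c>0$ so that every restriction of at most $d^c$ features has probability at least $b_0^{d^c}\ge2^{-n/2}$. Under any such restriction, each event in the third item of Lemma~\ref{lem:embed} has probability at most $6\cdot2^{-n/2}$.

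Given an algorithm making $Q\le\exp(\ln^3d)$ queries, define a test as follows. Draw $x\sim\D$, run the algorithm, and reject if its output $C$ has more than $d^c$ features. Otherwise draw $y_1,\dots,y_s$ independently from $\D$ conditioned on agreeing with $x$ on $C$. Query $x,y_1,\dots,y_s$, and accept if at least $0.6s$ of the $y_j$ have the same label as $x$. If $C$ is a $\frac13$-error certificate of size at most $d^c$, the test accepts with probability $1-o(1)$.

Now replace $F$ by $F^*$. Except with probability $O(s(Q+s)2^{-n/2})=o(1)$, every $w(y_j)$ is close to a codeword to which no earlier query was close. The labels of the $y_j$ are then fresh uniform bits, so the test accepts with probability $o(1)$.

Since $\ln Q=O(s^3\log^3s)$, Lemma~\ref{lem:hide} shows that the two acceptance probabilities differ by at most $(Q+s+1)^2e^{-\Omega(s^4)}=o(1)$. The algorithm therefore succeeds on $f$ with probability $o(1)$. \qed

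\section{Conclusion}

Succinct and precise explanations can be found efficiently under substantial dependence among features, by a greedy rule that needs only queries and conditional samples. For hard-core models, this remains true up to the uniqueness threshold. Beyond it, short explanations can exist for almost every instance while queries fail to locate them.

\paragraph{Limitations of our work.} The exponent in Theorem~\ref{thm:main} depends on the parameters of $\D$, and it deteriorates as the threshold is approached. We do not treat $\lambda=\lambda_c$. The lower bound concerns worst-case graphs, so particular models above the threshold may still be tractable. As in~\cite{BLT21}, certificate size is compared with an average over instances.

\paragraph{Future directions.}
\begin{itemize}
\item[$\circ$] {\sl A fixed exponent.} Can the parameters of $\D$ be confined to a multiplicative constant?
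\item[$\circ$] {\sl Mixing alone.} Our proof of expansion in Lemma~\ref{lem:mrf} does not use the graph. Does~\eqref{eq:lsi}, under all restrictions, suffice for efficient explanations with no degree bound?
\item[$\circ$] {\sl Instance-wise guarantees.} Can one find, for most $x$ and in polynomial time, an $\eps$-error certificate of size polynomial in the smallest $0$-error certificate for $x$ itself? We do not know this even for the uniform distribution.
\end{itemize}

\end{document}
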